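# The Optimal Probability of Convergence in $n$-Cluster Games with Strictly Convex Costs and Zero-Order Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far monotonicity can be relaxed in $n$-cluster games whose agents communicate inside their clusters and obtain exact cost values from a zero-order oracle. The actions lie in compact intervals, each cluster's cost is strictly convex in its own action, and the local costs are continuous with Lipschitz own gradients. We determine the largest probability with which an algorithm can guarantee that the joint action converges to a Nash equilibrium. This probability is $1$ for at most three clusters. It is $1/2$ for four clusters of which at most one has several agents. It is $0$ in all other cases: every algorithm then succeeds with arbitrarily small probability on suitable games. The negative results hold for randomized algorithms with unlimited memory, even if the clusters may exchange finitely many messages. They use $C^\infty$ games arbitrarily close to a monotone quadratic game. The obstruction concerns convergence to a single equilibrium, since the set of equilibria can always be approached.

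## I. Introduction

Many multi-agent systems consist of groups whose members cooperate with each other and compete with other groups. Such systems are modeled by $n$-cluster games [1], [2], [3]. Each cluster minimizes the average of its agents' local costs, and these costs depend on the actions of all clusters.

Tatarenko, Zimmermann, and Adamy [1] consider these games under zero-order information. Their agents talk to neighbors in their own cluster, and they learn about other clusters only through cost values at query points. The convergence theorem in [1] states that gradient play tends almost surely to the Nash equilibrium if the game mapping is strictly monotone. We ask how much of this guarantee any algorithm can retain, with the same information, when monotonicity is removed.

For ordinary games with zero-order information, convergence is known under strict monotonicity [4], with rates under strong monotonicity [5] or strong variational stability [6]. In smooth games that are merely monotone, a regularized method converges almost surely to the least-norm equilibrium [7]. Thus a continuum of equilibria is not in itself an obstacle. In generic finite games, search procedures converge without any monotonicity [8].

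Most negative results restrict the dynamics. Hart and Mas-Colell treat uncoupled dynamics without memory [9] or with finite recall [10]. The topological obstructions in [11], [12] concern continuous dynamics that fix all equilibria and converge uniformly (see also [13]). The work [14] shows that fictitious play can approach the equilibrium set without converging to a point. The closest result to ours is due to Babichenko [15], who rules out almost sure convergence for completely uncoupled dynamics. It concerns pure equilibria of finite games, where players know only their own action sets and must play every point they test. In our setting an equilibrium always exists, the agents know everything except the costs, and queries are separate from actions, as in [1].

We compute the optimal guaranteed probability of convergence for every number of clusters and all cluster sizes, assuming strictly convex costs with the regularity stated below. The answer is $1$, $1/2$, or $0$. The main contribution is the negative part. To the best of our knowledge, it is the first result that rules out convergence to an equilibrium point in smooth convex games for all zero-order algorithms. The cause is one-way influence: a group of clusters must select among its own equilibria without hearing from a second group that depends on this selection.

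Several tools come from other fields. The sets $(A\times[-1,1])\cup([-1,1]\times A)$ go back to Orevkov's and Baigger's counterexamples to a computable Brouwer theorem; see [16], which also explains the difference between dimensions one and two. Waiting until a learner settles and then changing the instance is a classical device in inductive inference [17], and thresholds of the form $1/(q+1)$ occur in its probabilistic version [18]. Our algorithms use signaling through payoffs (see, for example, [19]) and the leftmost-path selection familiar from computability theory.

Section II describes the model. Section III states the main theorem and proves its negative part. Section IV provides matching algorithms. Section V discusses examples, and Section VI concludes.

**Notations.** We write $[n]=\{1,\dots,n\}$, $(u,v)$ for the dot product, and $\|\cdot\|$ for the Euclidean norm. The $C^k$ norm of a function is the largest supremum of the operator norms of its derivatives of orders $0,\dots,k$. An *interval* is a closed subinterval of $[-1,1]$ of positive length.

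## II. Nash Equilibrium Seeking

### A. Problem Formulation

Cluster $i\in[n]$ consists of $n_i$ agents linked by an undirected graph $\mathcal G_i$. Its agent $j$ has an action $x_i^j\in\Omega_i^j$ and a local cost $J_i^j:\Omega\to\mathbb R$, where $\Omega_i=\prod_j\Omega_i^j$ and $\Omega=\prod_i\Omega_i$. The cluster's cost is $J_i=\frac1{n_i}\sum_jJ_i^j$. The game mapping is $\mathbf F=(\nabla_1J_1,\dots,\nabla_nJ_n)$, where $\nabla_i$ is the gradient in $x_i$.

**Assumption 1.** Each $J_i(\cdot,x_{-i})$ is strictly convex for every $x_{-i}$.

**Assumption 2.** Each $J_i^j$ is continuous on $\Omega$ and differentiable in $x_i$, and $\nabla_iJ_i^j$ is Lipschitz continuous on $\Omega$.

**Assumption 3.** Each $\Omega_i^j$ equals $[-1,1]$.

**Assumption 4.** Each $\mathcal G_i$ is connected.

Assumption 1 follows from the strict monotonicity of $\mathbf F$ required in [1]. Assumption 2 adds joint continuity to the corresponding assumption there. Assumption 3 is a normalization of compact intervals with nonempty interior.

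In each round $t=1,2,\dots$, the agents first exchange messages of arbitrary content with their neighbors. Each agent then submits a query $\hat x_i^{(j)}(t)\in\Omega_i$ and receives
$$J_i^j\big(\hat x_i^{(j)}(t),\hat x_{-i}\big),\qquad \hat x_{-i}=\big(\hat x_k^{(j_k)}(t)\big)_{k\ne i},$$
where the oracle chooses the agents $j_k$. Finally, the agent sets its action $x_i^j(t)$.

An *algorithm* specifies these decisions as measurable functions of a random seed and of everything the agent has received. The seed may be shared. The algorithm may depend on $n$, the cluster sizes, the labels, and the graphs, but not on the costs.

To strengthen the negative results, we also let agents send messages to other clusters, provided that they eventually stop doing so. Our own algorithms send no such messages.

**Definition 1.** A point $x^*\in\Omega$ is a *Nash equilibrium* if each $x_i^*$ minimizes $J_i(\cdot,x_{-i}^*)$. A run is *successful* if $x(t)$ converges to a Nash equilibrium and only finitely many messages are sent between clusters.

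For fixed cluster sizes and graphs, we are interested in
$$p^*=\sup_{\text{algorithms}}\ \inf_{\text{games, oracles}}\ \Pr\{\text{success}\},$$
where the games satisfy Assumptions 1–4.

### B. Existence and Characterization of Nash Equilibria

We use the following standard result [20].

**Theorem 1.** *Under Assumptions 1–3, a Nash equilibrium exists. A point $x^*$ is an equilibrium if and only if $(\nabla_iJ_i(x^*),x_i-x_i^*)\ge0$ for all $i\in[n]$ and $x_i\in\Omega_i$.*

By strict convexity and compactness, each cluster has a unique best response $\beta_i(x_{-i})$, and $\beta_i$ is continuous. The equilibria are the common zeros of the gaps
$$\varphi_i(x)=\max_{v\in\Omega_i}\,[J_i(x)-J_i(v,x_{-i})].\tag{1}$$
The bracket equals $\int_0^1(\nabla_iJ_i(v+\tau(x_i-v),x_{-i}),x_i-v)\,d\tau$. Hence it is Lipschitz in $(x,v)$, and $\varphi_i$ is Lipschitz as well.

## III. Main Results

### A. The optimal probability

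**Theorem 2.** *For the games satisfying Assumptions 1–4,*
$$p^*=\begin{cases}1&\text{if } n\le3,\\ 1/2&\text{if } n=4\text{ and at most one } n_i\text{ exceeds }1,\\ 0&\text{otherwise.}\end{cases}$$
*These values are attained without shared randomness or messages between clusters. The upper bounds on $p^*$ hold for every oracle whose choices are fixed in advance, and already on $C^\infty$ games in any prescribed $C^\nu$ neighborhood, $\nu\ge2$, of one monotone quadratic game.*

We prove the upper bounds in this section and attainment in Section IV.

The idea is as follows. Some *upstream* clusters have a continuum of equilibria and must settle on one. We add a small term, called a marker, that sends two *downstream* clusters to a target unless the upstream choice lies in a set unknown to the upstream clusters. Once the downstream clusters have moved, a second term, called a cut, forces the upstream equilibrium into this set. The cut switches the marker off, and we repeat with another target. With high probability, each new term vanishes at all points evaluated so far.

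### B. Hard games

After relabeling the clusters, we use one of three configurations.

- **(a)** $n\ge4$ and $d=1$.
- **(b)** $n\ge4$, $n_1,n_2\ge2$, and $d=2$.
- **(c)** $n\ge5$ and $d=2$.

In (a) and (b), the upstream clusters are $1$ and $2$. Let $s$ and $s'$ be the first $d$ coordinates of $x_1$ and $x_2$, and put $z_\ell=s_\ell-s_\ell'$ for $\ell\in[d]$.

In (c), the upstream clusters are $1,2,3$. Let $s=(x_1^1,x_2^1)$ and $s'=x_3^1$, and put $z_1=z_2=s_1+s_2-2s'$.

The downstream clusters are always $n-1$ and $n$. Let $y=x_{n-1}^1$, $y'=x_n^1$, and $z_0=y-y'$.

In the *base game*, each upstream cluster has the cost $\frac12\sum_{\ell=1}^dz_\ell^2$ and each downstream cluster has the cost $\frac12z_0^2$. In addition, every coordinate $v$ not named above contributes $\frac12v^2$ to the cost of its own cluster. Here and below, $J_i^j=J_i$ for all $j$. The base game mapping is the gradient of the convex function $\frac12\sum_{\ell=0}^dz_\ell^2+\frac12\sum v^2$, so it is monotone. The Hessian of each $J_i$ in $x_i$ has eigenvalues at least $1$.

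Call $A\subseteq[-1,1]$ *admissible* if it is an interval (for $d=1$) or a nonempty finite union of disjoint intervals (for $d=2$). Put
$$Z(A)=\{s\in[-1,1]^d: s_\ell\in A\text{ for some }\ell\},$$
and let $B(A)$ be the closure of $[-1,1]^d\setminus Z(A)$. A *direction field* for $A$ is a continuous unit vector field $e$ on $B(A)$ such that $e(s)=s/\|s\|$ whenever $s$ lies on the boundary of $[-1,1]^d$. By Lemma 6 in the Appendix, a direction field for $A$ extends to one for any admissible $A'\subseteq A$. For $A=[-1,1]$, the empty field is a direction field.

We fix the following $C^\infty$ functions:

- $h_A\ge0$ on $[-1,1]^d$, with zero set $Z(A)$;
- $\theta_I$ for each interval $I$, negative to the left of $I$, zero on $I$, and positive to the right of $I$;
- $\chi$, vanishing outside $(-1,1)$, with $\chi(0)=0$ and $\chi'(0)=1$.

Let $\chi_w(z)=w\chi(z/w)$. A *list* is a finite or infinite sequence of terms. Each term has a width $w>0$ and an amplitude $c>0$, and is of one of two kinds.

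1. A **cut** has an admissible set $A$ and a direction field $e$ for $A$. If there is a preceding cut, then $A$ is contained in its set and $e$ extends its field. Choose a polynomial vector field $g$ with $(g,e)>0$ on $B(A)$, which is possible by uniform approximation. For each $\ell\in[d]$, the cut adds
$$c\,\chi_w(z_\ell)\,h_A(s)\,g_\ell(s)$$
to the cost of the cluster controlling $s_\ell$.

2. A **marker** has an admissible set $R$ and a target interval $I$. It adds
$$c\,\chi_w(z_0)\,h_R(s)\,\theta_I(y)$$
to the cost of cluster $n-1$.

Fix an integer $\nu\ge2$ and $\varepsilon_0\in(0,1/2]$. We require the $k$th term to change each cost by at most $2^{-k}\varepsilon_0$ in the $C^{\nu+k}$ norm. Whatever the width, a small enough amplitude achieves this.

Adding a list to the base game thus gives $C^\infty$ costs within $\varepsilon_0$ of the base costs in $C^\nu$. They are strongly convex in the own action and satisfy Assumptions 1 and 2. The upstream costs depend only on upstream actions, and markers do not affect them.

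**Lemma 1.** *At every Nash equilibrium of the game defined by a list, the following statements hold.*

1. *$s\in Z(A)$ for the set $A$ of every cut.*
2. *Suppose that every marker with $s\notin Z(R)$ has a target containing $I$, and that one such marker has target $I$. Then $y\in I$.*

*Proof.* The clusters controlling $s'$ and $y'$ have unperturbed costs, and their best responses give $z_0=\dots=z_d=0$. Since $\chi_w(0)=0$ and $\chi_w'(0)=1$, Theorem 1 yields
$$(G,\tilde s-s)\ge0,\qquad H\cdot(\tilde y-y)\ge0\tag{2}$$
for all $\tilde s\in[-1,1]^d$ and $\tilde y\in[-1,1]$, where
$$G=\sum_{\text{cuts}}c\,h_A(s)g(s),\qquad H=\sum_{\text{markers}}c\,h_R(s)\theta_{I'}(y)$$
and $I'$ denotes the marker's target.

Suppose that $h_A(s)>0$ for some cut. The direction fields of all such cuts take the same value $e(s)$, so $(G,e(s))>0$. If $s$ is interior, then $G\ne0$ contradicts (2). If $s$ is on the boundary, then $(G,0-s)<0$ contradicts (2). This proves 1).

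Under the hypothesis of 2), we have $H<0$ if $y$ is to the left of $I$ and $H>0$ if $y$ is to the right of $I$. Either case contradicts (2) with $\tilde y\in I$. ∎

### C. Forcing oscillations

Fix an algorithm and an oracle whose choices are fixed in advance. Let $\rho$ be the infimum of the success probability over the games defined by lists.

A *position* $\pi$ is a finite nonempty indexed family of lists that have the same length and the same cuts at the same places. It is *finite* if its lists are finite. Under $\Pr_\pi$, a list is drawn uniformly and independently of the seed, and the algorithm runs on its game. In particular, $\Pr_\pi\{\text{success}\}\ge\rho$.

Every term of width at most $w$ vanishes outside
$$U_w=\{x\in\Omega:0<|z_\ell|<w\text{ for some }\ell\in\{0,\dots,d\}\}.$$
The next lemma is where we use the zero-order nature of the oracle.

**Lemma 2.** *For every position $\pi$, time $T$, and $\delta>0$, all sufficiently small $w>0$ have the following property. There is an event of $\Pr_\pi$-probability at least $1-\delta$ on which the first $T$ rounds are unaffected by any change of the costs inside $U_w$.*

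*Proof.* The oracle evaluates finitely many points in $T$ rounds. As $w\downarrow0$, the sets $U_w$ decrease to the empty set. Hence the probability that all these points avoid $U_w$ tends to $1$. On this event, induction over the rounds shows that the run with changed costs and the same seed has the same messages, queries, values, and actions. ∎

We say that such a $w$ *locks* $(\pi,T,\delta)$. We need the following further notions.

- For a finite position, $A(\pi)$ is the set of its last cut, or $[-1,1]$ if it has no cut.
- A marker with set $R$ is *retired* if its list contains a cut whose set lies in $R$. By Lemma 1, every equilibrium then has $s\in Z(R)$.
- A position is *$I$-ready* if each of its markers is retired or has a target containing $I$.
- A *$w$-extension* of a finite position $\pi$ appends one common sequence of terms of width at most $w$ to all its lists. We require that every appended marker be retired in the result, and that the set of every appended cut meet each component of $A(\pi)$.

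A $w$-extension preserves $I$-readiness, and consecutive $w$-extensions form a $w$-extension.

Let $D_\eta(T,T')$ be the event that a message is sent between clusters in a round in $(T,T']$, or that $|y(t)-y(t')|\ge\eta$ for some $t,t'\in(T,T']$. The event
$$D_\eta^\infty=\bigcap_T\bigcup_{T'>T}D_\eta(T,T')$$
is disjoint from success. We proceed by induction on the following property.

**Property $\mathrm P_q$.** *For every $\epsilon>0$ and interval $I$, there is $\eta>0$ such that the following holds. For every finite $I$-ready position $\pi$, time $T$, and $w>0$, there are a finite $w$-extension $\pi'$ and $T'>T$ with*
$$\Pr\nolimits_{\pi'}\{D_\eta(T,T')\}\ge q\rho-\epsilon.$$

We call such an $\eta$ *valid* for $(q,\epsilon,I)$. Smaller positive numbers are then valid too. Property $\mathrm P_0$ holds with the empty extension.

**Lemma 3.** *Let $\eta$ be valid for $(q,\epsilon,I)$, let $\pi$ be finite and $I$-ready, and let $w>0$. Then $\pi$ has a $w$-extension $\pi^\infty$ with*
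$$\Pr\nolimits_{\pi^\infty}\{D_\eta^\infty\}\ge q\rho-\epsilon.$$
*It consists of consecutive finite extensions, called blocks, the $k$th of which has widths at most $1/k$. Consequently, $\mathrm P_q$ implies $\rho\le1/(q+1)$.*

*Proof.* Set $\pi_0=\pi$, $T_0=0$, and $w_1=\min\{w,1\}$. Given $(\pi_{k-1},T_{k-1},w_k)$, validity provides $(\pi_k,T_k)$. Choose $w_{k+1}\le\min\{w_k,1/(k+1)\}$ that locks $(\pi_k,T_k,1/k)$.

Let $\pi^\infty$ contain all the blocks. Its costs differ from those of $\pi_k$ only inside $U_{w_{k+1}}$, so
$$\Pr\nolimits_{\pi^\infty}\{D_\eta(T_{k-1},T_k)\}\ge q\rho-\epsilon-1/k.$$
By the reverse Fatou lemma, infinitely many of these events occur with probability at least $q\rho-\epsilon$. This proves the first claim.

Applying it to the position consisting of the empty list gives $\rho+(q\rho-\epsilon)\le1$. Under $\mathrm P_q$, the number $\epsilon$ is arbitrary. ∎

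The next lemma is the key step. In addition to the oscillating runs, it steers the successful runs to a prescribed target.

**Lemma 4.** *Assume $q=0$ or $d=2$. Let $I'\subseteq I$ be intervals, and let $\eta$ be valid for $(q,\delta,I')$. For every finite $I$-ready $\pi$, time $T$, and $w>0$, there are a finite $w$-extension $\pi'$ and $T'>T$ such that the event*
$$E(T')=D_\eta(T,T')\cup\{\operatorname{dist}(y(T'),I')\le\eta\}$$
*satisfies $\Pr_{\pi'}\{E(T')\}\ge(q+1)\rho-5\delta$.*

*Proof.* **Step 1: a random marker.** Fix an integer $N\ge2/\delta$. Choose $N$ disjoint intervals in each component of $A(\pi)$, and let $R_a$ be the union of the $a$th intervals. The sets $R_1,\dots,R_N$ are admissible and disjoint. Hence
$$\text{each }s\text{ belongs to }Z(R_a)\text{ for at most two indices }a.\tag{3}$$

If $q\ge1$, then $d=2$ and $\bigcup_aR_a$ is admissible. In this case, obtain $\pi^+$ by appending to $\pi$ a cut with this set and width $w$. If $q=0$, put $\pi^+=\pi$.

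Choose $w'\le w$ that locks $(\pi^+,T,\delta)$, and let $\mathcal L$ be the event from Lemma 2. Replace each list of $\pi^+$ by $N$ copies, and append to the $a$th copy a marker with set $R_a$, target $I'$, and width $w'$. The resulting position is $I'$-ready. The index $a$ is uniform and independent of the seed and of the list drawn from $\pi^+$.

Apply Lemma 3 to this position with width $w'$, taking empty blocks if $q=0$. We obtain a position $\sigma$ with
$$\Pr\nolimits_\sigma\{D_\eta^\infty\}\ge q\rho-\delta.\tag{4}$$

**Step 2: the upstream clusters do not know $a$.** Define an auxiliary run as follows. Run the first $T$ rounds on the list drawn from $\pi^+$. Then continue the upstream clusters alone, with the upstream costs of $\sigma$, discarding all messages between clusters. This is well defined because the upstream costs involve only upstream actions and are the same for all lists of $\sigma$.

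Let $\bar s$ be the limit of $s(t)$ in the auxiliary run, if it exists. The auxiliary run is independent of $a$. By (3), the event $\mathcal B$ that $\bar s$ exists and lies in $Z(R_a)$ has probability at most $2/N\le\delta$.

Now consider the successful runs under $\sigma$ for which $\mathcal L$ occurs and $\mathcal B$ does not. They have probability at least $\rho-2\delta$. If such a run contains a message between clusters after round $T$, then $E(T')$ holds for all large $T'$.

Otherwise, its upstream part coincides with the auxiliary run. Its limit is therefore an equilibrium with $s=\bar s\notin Z(R_a)$. Every marker with $s\notin Z(R)$ is not retired, so its target contains $I'$. Lemma 1 gives $\lim_ty(t)\in I'$, and again $E(T')$ holds for all large $T'$.

The same conclusion holds on $D_\eta^\infty$, which is disjoint from success. By (4) and Fatou's lemma, there is $T'>T$ with
$$\Pr\nolimits_\sigma\{E(T')\}\ge(q+1)\rho-4\delta.\tag{5}$$

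**Step 3: retiring the marker.** Fix a value of $a$ for which (5) holds conditionally on $a$, and keep only the corresponding lists. Choose $w''\le w'$ that locks this position for $T'$ and $\delta$. Delete all blocks with index $k\ge1/w''$, and let $A'$ be the set $A(\cdot)$ of the remaining finite position.

If $q=0$, then $A'\cap R_a=R_a$. If $q\ge1$, then $A'$ lies in $\bigcup_bR_b$ and meets each of its components. In both cases, $A'\cap R_a$ is admissible and meets every component of $A(\pi)$.

Append a cut with the set $A'\cap R_a$ and width $w''$. It retires the marker from Step 1. The markers in the remaining blocks are already retired, so we have obtained a finite $w$-extension $\pi'$ of $\pi$. The deletion and the last cut change the costs only inside $U_{w''}$. Hence they reduce the probability of $E(T')$ by at most $\delta$. ∎

**Proposition 1.** *If $q=0$ or $d=2$, then $\mathrm P_q$ implies $\mathrm P_{q+1}$.*

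*Proof.* Given $\epsilon$ and $I$, put $\delta=\epsilon/7$ and choose $M\ge1/\delta$ disjoint intervals $I_1,\dots,I_M\subseteq I$. Take $\eta$ valid for every $(q,\delta,I_m)$ and so small that the distances between these intervals exceed $3\eta$.

Given $\pi$, $T$, and $w$, apply Lemma 4 successively with the targets $I_1,\dots,I_M$. This produces times $T=T_0<\dots<T_M$ and events
$$E_m=D_\eta(T_{m-1},T_m)\cup\{\operatorname{dist}(y(T_m),I_m)\le\eta\}.$$
After the $m$th application, reduce the width so that it locks the current position for $T_m$ and $\delta$. In the final position $\pi'$, each $E_m$ then has probability at least $(q+1)\rho-6\delta$.

Outside $D_\eta(T,T_M)$, none of the events $D_\eta(T_{m-1},T_m)$ occurs, and the values $y(T_m)$ are within $\eta$ of each other. Thus at most one $E_m$ occurs there. Consequently,
$$M\big((q+1)\rho-6\delta\big)\le\sum_{m=1}^M\Pr\nolimits_{\pi'}\{E_m\}\le M\Pr\nolimits_{\pi'}\{D_\eta(T,T_M)\}+1.$$
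Division by $M$ proves $\mathrm P_{q+1}$. ∎

*Proof of the upper bounds in Theorem 2.* For $n\ge4$, use configuration (a). Proposition 1 gives $\mathrm P_1$, and Lemma 3 gives $\rho\le1/2$.

If $n=4$ and two clusters have several agents, use configuration (b). If $n\ge5$, use configuration (c). In both cases $d=2$, so $\mathrm P_q$ holds for every $q$. Lemma 3 then gives $\rho=0$. ∎

## IV. Equilibrium Estimations

We now attain the values in Theorem 2. The algorithms use exhaustive search. They serve to show that the bounds are exact, and we claim no rate for them.

The *influence graph* has an arc $k\to i$, for $k\neq i$, if some $J_i^j$ depends on $x_k$. Let $V(i)$ consist of $i$ and all clusters with a path to $i$. A strongly connected component is *cyclic* if it contains at least two clusters.

**Theorem 3.** *Let Assumptions 1–4 hold, and let the oracle's choices be arbitrary.*

1. *There is a deterministic algorithm without messages between clusters for which the distance from $x(t)$ to the equilibrium set tends to zero in every game. If no path in the influence graph joins two distinct cyclic components, then $x(t)$ converges to an equilibrium.*
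2. *If $n=4$ and at most one $n_i$ exceeds $1$, there is an algorithm without messages between clusters or shared randomness that succeeds with probability at least $1/2$ in every game.*

For $n\le3$ there is at most one cyclic component. Thus Theorem 3 completes the proof of Theorem 2.

### A. Collecting information

Time is divided into epochs $r=1,2,\dots$. Let $X_r$ be the grid of points in $\Omega$ with coordinates in $2^{-r}\mathbb Z$. All agents of a cluster always submit the same query, so the oracle's choices are irrelevant. *Sharing* means forwarding data inside the clusters for $\max_in_i$ rounds while querying $0$.

First, the clusters query all points of $X_r$ in a fixed order and share the values. Each cluster $i$ then forms a *record* containing:

- the values of $J_i$ on $X_r$, clipped to $[-r,r]$ and rounded down to multiples of $2^{-r}$;
- all $k\ne i$ such that $J_i^j(x)\ne J_i^j(x')$ for some $j$ and some $x,x'\in X_r$ differing only in block $k$;
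- for part 2 only, a fair bit drawn once, at the start, by its first agent and shared inside the cluster.

Each cluster keeps a file with one slot per cluster, which at this point contains only its own record. Files are encoded as bit strings of a commonly known length.

Next, the clusters transmit their files in turn. For each bit of cluster $k$ and each ordered pair $x,x'\in X_r$ differing only in block $k$, one round is used. Cluster $k$ queries $x_k$ or $x_k'$ according to the bit, and every other cluster $i$ queries $x_i$. An agent whose cost distinguishes one such pair can read the whole file. The received files are then shared and merged. This transmission phase is repeated $n$ times.

By continuity, for all large $r$ every arc is visible on $X_r$ and no value is clipped. Cluster $i$ then obtains exactly the records of $V(i)$, and so it knows the influence graph on $V(i)$. From these records it computes an estimate $x_i^r$, which is its action during the next epoch. If a rule below is undefined in an early epoch, the estimate is $0$. Records take finitely many values in each epoch, so all rules are measurable.

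### B. Selecting an equilibrium

Define $\varphi_k^r$ by evaluating (1) with the recorded values, rounding $x$ down to the grid and restricting $v$ to the grid. Like $\varphi_k$, this function depends only on the blocks of $k$ and of its in-neighbors. The Lipschitz property in Section II-B gives
$$\sup_\Omega|\varphi_k^r-\varphi_k|=O(2^{-r}).\tag{6}$$

We say that sets $K^r$ *enclose* a nonempty closed set $K$ if $K\subseteq K^r$ for all large $r$ and $\sup_{x\in K^r}\operatorname{dist}(x,K)\to0$. By (6) and compactness,
$$K_k^r=\{\varphi_k^r\le2^{-r/2}\}\quad\text{enclose}\quad K_k=\{\varphi_k=0\}.$$
Again by compactness, finite intersections preserve this relation whenever the limiting intersection is nonempty.

For each $V\subseteq[n]$, fix a continuous surjection $\gamma:[0,1]\to\Omega_V=\prod_{k\in V}\Omega_k$, that is, a Peano curve. For nonempty $K\subseteq\Omega_V$, put $\operatorname{sel}(K)=\gamma(\inf\gamma^{-1}(K))$.

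**Lemma 5.** *If $K^r$ enclose $K$, then $\operatorname{sel}(K^r)\to\operatorname{sel}(K)\in K$.*

*Proof.* Let $\tau_r=\inf\gamma^{-1}(K^r)$ and $\tau=\min\gamma^{-1}(K)$. Eventually $\tau_r\le\tau$. The point $\gamma(\tau_r)$ lies in the closure of $K^r$, so every accumulation point of $(\tau_r)$ belongs to $\gamma^{-1}(K)$ and is at least $\tau$. Hence $\tau_r\to\tau$. ∎

*Proof of Theorem 3, part 1.* Process the strongly connected components $C$ in topological order, and write $V=V(i)$ for $i\in C$.

- **Rule 1.** Suppose that $C$ is cyclic and $V$ contains no other cyclic component. Let $x_C^r$ be the $C$-part of $\operatorname{sel}(\bigcap_{k\in V}K_k^r)$, with the sets viewed in $\Omega_V$.
- **Rule 2.** Otherwise, fix the blocks in $V\setminus C$ at their estimates. Let $x_C^r$ be the lexicographically first grid point minimizing $\max_{k\in C}\varphi_k^r$.

Both rules use only the records of $V$. Thus, for large $r$, all clusters that compute $x_C^r$ obtain the same vector.

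Under Rule 2, the game among the clusters in $C$ has an equilibrium by Theorem 1. Therefore (6) gives $\varphi_k(x^r)=O(2^{-r})$ for $k\in C$. If $C$ is a single cluster and the estimates of its in-neighbors converge, it follows that $x_C^r$ converges to the unique best response to their limits.

Under Rule 1, the clusters in $V$ form a game of their own. By Lemma 5, the selected points converge to an equilibrium $\xi$ of this game. The clusters in $V\setminus C$ are singleton components with no arcs from $C$. By induction along the order and the preceding paragraph, their estimates converge to the corresponding blocks of $\xi$. Hence $x_V^r\to\xi$.

In all cases $\varphi_k(x^r)\to0$, so $x^r$ approaches the equilibrium set. If no path joins two cyclic components, Rule 2 is applied only to single clusters. Induction along the order then shows that $x^r$ converges. ∎

*Proof of Theorem 3, part 2.* With four clusters, part 1 can fail to give convergence only when one cyclic pair influences another. We modify the rules for these two kinds of pairs.

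Let $\{i,k\}$ be a cyclic component without incoming arcs. One of its clusters has a single agent; let $i$ be the first such cluster. The function $f=\beta_i\circ\beta_k$ maps $[-1,1]$ continuously into itself.

Consider exact bisection starting from $[-1,1]$. At the midpoint $m$, it keeps the right half if $f(m)>m$, keeps the left half if $f(m)<m$, and stops if $f(m)=m$. The difference $f(u)-u$ stays nonnegative at the left endpoint and nonpositive at the right endpoint. Thus bisection either stops at a fixed point $u^*$ or shrinks to a fixed point $u^*$.

To imitate it in epoch $r$, define
$$W^r(m)=\{v\in[-1,1]:\ \varphi_k^r(m,x_k)\le2^{-r/2}\text{ and }\varphi_i^r(v,x_k)\le2^{-r/2}\text{ for some }x_k\}.$$
By (6), for all large $r$ we have $f(m)\in W^r(m)$ for all $m$ simultaneously. For each fixed $m$, uniqueness of best responses shows that $W^r(m)$ enclose $\{f(m)\}$.

Starting from $[-1,1]$, perform at most $r$ halvings. Keep the right half if $W^r(m)\subseteq(m,1]$, keep the left half if $W^r(m)\subseteq[-1,m)$, and otherwise stop. Let $L_r$ be the last interval and $m_r$ its midpoint.

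For large $r$, every halving performed is one that exact bisection performs. Conversely, each fixed halving of exact bisection is performed for all large $r$. Therefore:

- if exact bisection stops, then $m_r=u^*$ for all large $r$;
- if it does not stop, then $L_r$ enclose $\{u^*\}$.

Set $x_i^r=m_r$, and let $x_k^r$ be the first grid minimizer of $\varphi_k^r(m_r,\cdot)$. In both cases the pair converges to its equilibrium $(u^*,\beta_k(u^*))$. Unless it influences a second cyclic pair, the argument of part 1 now gives convergence of the whole profile.

Suppose that it does influence a cyclic pair $C$. For large $r$, both clusters of $C$ have all four records. They set $Y_r=\{m_r\}$ if the bit of the first cluster in $C$ is $0$, and $Y_r=L_r$ otherwise. Their estimate is the $C$-part of
$$\operatorname{sel}\Big(\{x:x_i\in Y_r\}\cap\bigcap_{l=1}^4K_l^r\Big).\tag{7}$$

Whether exact bisection stops depends only on the game. Hence, with probability at least $1/2$, the sets $Y_r$ enclose $\{u^*\}$. On this event, the sets in (7) enclose the set of equilibria with $x_i=u^*$. This set is nonempty by Theorem 1 applied to $C$, and all its points have $x_k=\beta_k(u^*)$. By Lemma 5, the joint estimate converges to one of these points. ∎

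**Remark 1.** The restriction to finitely many messages in Definition 1 is essential. Suppose that each cluster may broadcast one bit in each round of a fixed infinite set of rounds, however sparse. These bits can deliver all records to all clusters. By Lemma 5, the estimates $\operatorname{sel}(\bigcap_{k\in[n]}K_k^r)$ then converge to an equilibrium in every game satisfying Assumptions 1–4.

## V. Examples

**Nearly monotone games.** The mappings of the games in Section III satisfy
$$(\mathbf F(x)-\mathbf F(x'),x-x')\ge-\sqrt n\,\varepsilon_0\|x-x'\|^2,$$
where $\varepsilon_0$ is arbitrarily small. Consider five or more single-agent clusters. In smooth monotone games, the states of the method in [7] converge to an equilibrium with probability one. By Theorem 2, once any fixed violation of monotonicity is allowed, no algorithm guarantees any positive probability of convergence.

**Cournot competition.** In the Cournot example of [1], each local cost depends on every company's output through the price, so the influence graph is complete. Theorem 3 gives convergence for any other price function that preserves this property and Assumptions 1–2, whether or not the game remains monotone.

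**Externalities as feedback.** In any game of Section III, add $\lambda y$ to the cost of cluster $1$ and $\lambda s_1$ to the cost of cluster $n$, where $\lambda\ne0$. This changes neither the game mapping nor the equilibria. However, the upstream and downstream clusters now form a single cyclic component, and Theorem 3 gives convergence in all the modified games. Thus no condition on the game mappings alone can characterize the classes of games in which zero-order convergence can be guaranteed.

## VI. Conclusion

We determined the optimal guaranteed probability of convergence to a Nash equilibrium in $n$-cluster games satisfying Assumptions 1–4. Almost sure convergence survives the removal of monotonicity exactly when there are at most three clusters. Beyond that, the optimal probability is $1/2$ or $0$, depending on the number and sizes of the clusters. Our hard games depend on the algorithm, and the value $0$ is an infimum over games. We leave open whether every algorithm then fails almost surely on a single game, and whether the same three values arise with exact first-order information.

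## Appendix

**Lemma 6.** *If $A'\subseteq A$ are admissible, every direction field for $A$ extends to a direction field for $A'$.*

*Proof.* For $d=1$, the only direction field equals $-1$ to the left of the interval and $+1$ to its right. The claim follows.

Let $d=2$. The sets $B(A)\subseteq B(A')$ are finite unions of disjoint closed rectangles. None of these rectangles touches two opposite sides of the square $[-1,1]^2$, because $A'$ contains an interval. Hence each rectangle meets the boundary $\partial$ of the square in an arc or not at all.

Fix a rectangle $Q$ of $B(A')$, and let $Q_1,\dots,Q_m$ be the rectangles of $B(A)$ inside it. On $Q\cap\partial$, write $s/\|s\|=(\cos\alpha(s),\sin\alpha(s))$ with $\alpha$ continuous. Each $Q_k$ is simply connected, so the given field has a continuous angle on $Q_k$. Since $Q_k\cap\partial$ is connected or empty, adding a multiple of $2\pi$ makes this angle agree with $\alpha$ there.

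We obtain a continuous real function on the closed set $(Q\cap\partial)\cup Q_1\cup\dots\cup Q_m$. By Tietze's theorem it extends continuously to $Q$. Its cosine and sine define the required field on $Q$. Doing this for each rectangle of $B(A')$ completes the proof. ∎
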